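# Totally Ordered Decomposable Plausibility Is Probability up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedman and Halpern observed that the operations used to combine plausibilities need not be associative. The classical arguments that derive probability from such operations therefore fail on finite spaces. We show that the failure is bounded, whatever the size of the space. For every totally ordered decomposable plausibility measure on a finite set, there is a probability such that $\mathrm{Pl}(A)<\mathrm{Pl}(B)$ implies $\Pr(A)<18\Pr(B)$.

We then consider finite, totally ordered conditional measures that have no impossible worlds and satisfy the monotone form of Cox's assumptions. For these there is a probability such that $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$ implies $\Pr(A|E)\le 2\Pr(A'|E')^{\theta}$, where $\theta>0$ is an absolute constant. A loss in the exponent is unavoidable: $\theta=0.96$ fails, whatever constant replaces 2. The main tool is a finite version of Hölder's theorem, valid up to a constant factor, that needs neither commutativity nor cancellation.

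## 1 INTRODUCTION

An agent can often say which of two events is more likely without attaching a number to either. A long tradition holds that such judgments, if they combine in an orderly way, must be probabilities in disguise. The usual argument assumes that the likelihood of a disjoint union, or of a conjunction, is a monotone function of the likelihoods of its parts. It then argues that these functions are associative, so that a change of scale turns them into $+$ and $\times$.

In their study of *plausibility measures*, Friedman and Halpern [1995] pointed out a gap in this argument. The functions, which they write $\oplus$ and $\otimes$, are guaranteed to be associative only on triples of values that come from suitably related events. Halpern [1999] went on to give a finite counterexample to the theorem of Cox [1946]. For unconditional comparisons, Kraft, Pratt, and Seidenberg [1959] had already shown that de Finetti's axioms do not guarantee an agreeing probability.

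These examples leave open how much is lost. Halpern's measure is an arbitrarily small perturbation of a probability. In a large space, however, small failures of associativity might accumulate and yield a calculus that bears no resemblance to probability. We show that for totally ordered measures the accumulation is bounded.

- A decomposable measure agrees with a probability up to a factor of 18 (Theorem 3.1). On $n$ worlds, this probability can be found with $O(n\log n)$ comparisons.
- Every finite, totally ordered, monotone system of concatenation with the empty word least is additive up to an absolute factor (Theorem 3.6).
- Under monotone Cox assumptions, with no impossible worlds, Cox's conclusion holds on every finite space up to an absolute exponent (Theorem 3.10). It does not hold up to a constant factor (Theorem 4.2).

None of these results assumes that the space is rich or that its worlds are individually unlikely. We also answer a question of Friedman and Halpern, by showing that $\oplus$ need not be associative in the framework of Fine [1973].

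Section 2 gives the definitions. Section 3 proves the representation theorems and compares them with earlier work. Section 4 shows what cannot be improved, and Section 5 discusses some remaining questions.

## 2 PLAUSIBILITY MEASURES

Let $W$ be a finite set of worlds, and let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top\ne\bot$. A *plausibility measure* is a map $\mathrm{Pl}:2^W\to D$ such that $\mathrm{Pl}(\emptyset)=\bot$, $\mathrm{Pl}(W)=\top$, and $A\subseteq B$ implies $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$. It is *totally ordered* if $D$ is. We write $A\preceq B$ for $\mathrm{Pl}(A)\le\mathrm{Pl}(B)$, and $A\prec B$ for the strict inequality. Following Friedman and Halpern, we call Pl *decomposable* if it satisfies:

**DECOMP.** If $A\cap B=A'\cap B'=\emptyset$, $A\preceq A'$, and $B\preceq B'$, then $A\cup B\preceq A'\cup B'$.

This is equivalent to its special case

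$$A\preceq A'\ \Longrightarrow\ A\cup L\preceq A'\cup L\qquad\text{for } L \text{ disjoint from } A\cup A'.\tag{1}$$

To see this, put $L=A'\cap B$. Then (1) gives $A\cup(B\setminus L)\preceq A'\cup B\preceq (A'\setminus L)\cup B'$, and we may add $L$ to both ends.

A *comparative probability* [de Finetti 1937; Fine 1973] is a totally ordered measure for which (1) holds in both directions. Other totally ordered decomposable measures include possibility measures, $\kappa$-rankings, the measures of Dubois [1986] and Weydert [1994], and the cancelable valuations used in fair division [Berger et al. 2022].

A *conditional* plausibility measure gives a plausibility measure $\mathrm{Pl}(\cdot|E)$ for each $E\neq\emptyset$. These share one domain $D$ and satisfy $\mathrm{Pl}(A|E)=\mathrm{Pl}(A\cap E|E)$. We put $\mathrm{Pl}(A)=\mathrm{Pl}(A|W)$. The measure is *regular* if $\mathrm{Pl}(A|E)>\bot$ whenever $A\cap E\ne\emptyset$.

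The next two axioms are Friedman and Halpern's, written for chains $A\subseteq B\subseteq E$ and $A'\subseteq B'\subseteq E'$ with $B$ and $B'$ nonempty.

**C2.** If $\mathrm{Pl}(A|B)\le\mathrm{Pl}(A'|B')$ and $\mathrm{Pl}(B|E)\le\mathrm{Pl}(B'|E')$, then $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$.

**C3.** If $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$ and $\mathrm{Pl}(B|E)\ge\mathrm{Pl}(B'|E')>\bot$, then $\mathrm{Pl}(A|B)\le\mathrm{Pl}(A'|B')$.

We also need an axiom for negation.

**DUAL.** If $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$, then $\mathrm{Pl}(\overline{A}|E)\ge\mathrm{Pl}(\overline{A'}|E')$.

**Definition 2.1:** A *Cox measure* is a totally ordered, regular conditional plausibility measure that satisfies C2, C3, and DUAL. ∎

Cox postulates functions $F$ and $S$ with $\mathrm{Pl}(A|E)=F(\mathrm{Pl}(A|B),\mathrm{Pl}(B|E))$ and $\mathrm{Pl}(\overline A|E)=S(\mathrm{Pl}(A|E))$. The three axioms hold if $S$ is nonincreasing, $F$ is nondecreasing, and $F(x,y)$ is strictly increasing in $x$ for $y>\bot$. In particular, the counterexample of Halpern [1999] is a Cox measure.

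## 3 APPROXIMATE REPRESENTATION

### 3.1 DECOMPOSABLE MEASURES

**Theorem 3.1:** *Let Pl be a totally ordered decomposable plausibility measure on $n$ worlds. There is a probability $\Pr$ such that*

$$\mathrm{Pl}(A)<\mathrm{Pl}(B)\quad\text{implies}\quad\Pr(A)<18\Pr(B).$$

*It can be computed from $O(n\log n)$ comparisons between events.*

The idea is to measure every event against events made of the least plausible worlds, where rounding errors are smallest.

By DECOMP, worlds of plausibility $\bot$ affect no comparison, so we give them probability 0 and delete them. List the remaining worlds from most to least plausible. Initial segments always refer to this list.

Let $V_0=W$. While $V_j\ne\emptyset$, let $H_j$ be the shortest nonempty initial segment of $V_j$ such that $V_j\setminus H_j\preceq H_j$, and let $V_{j+1}=V_j\setminus H_j$. The process ends with some $V_h=\emptyset$. Let $e_j$ be the last world of $H_j$, and let $U_j=V_{j+1}\cup\{e_j\}$. By minimality and totality,

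$$V_j \text{ is the disjoint union of } U_j \text{ and } H_j\setminus\{e_j\},\qquad H_j\setminus\{e_j\}\prec U_j.\tag{2}$$

The *level* of a nonempty event $A$ is the largest $j$ with $A\preceq V_j$. It is less than $h$. Give each world $w$ of level $j$ the weight $\rho(w)=2^{-j}$, and extend $\rho$ additively to events.

The weights are powers of 2 and do not increase along the list. Hence, if all weights in an event are at most $2^{-j}$, its initial segments attain every multiple of $2^{-j}$ up to its total weight. All the splittings below use this fact.

**Lemma 3.2:** *If $0\le j\le h$ and $\rho(A)\le2^{-j}$, then $A\preceq V_j$.*

**Proof:** We use downward induction on $j$. If $j=h$, then $A$ is empty. If $A$ is a single world of weight $2^{-j}$, the claim is the definition of level. Otherwise, $A$ splits into two sets of weight at most $2^{-j-1}$. By induction, each is at most as plausible as $V_{j+1}$, and $V_{j+1}\preceq H_j$. DECOMP gives $A\preceq V_{j+1}\cup H_j=V_j$. ∎

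In the other direction, we must set some worlds aside to pay for the rounding errors $e_j$.

**Lemma 3.3:** *Let $0\le j<h$. Suppose that $Z\subseteq W\setminus V_{j+1}$, that all weights in $Z$ are at most $2^{-j}$, and that $\rho(Z)\ge3\cdot2^{-j}$. If $z$ is the last world of $Z$, then $U_j\preceq Z\setminus\{z\}$.*

**Proof:** We first prove the following by downward induction on $j$: if $X$ and $Y$ are disjoint subsets of $W\setminus V_{j+1}$ with $\rho(X)\ge2^{-j}$ and $|Y|\ge2|X|-1$, then $U_j\preceq X\cup Y$.

Pick $y\in Y$. Since $\{e_j\}\preceq\{y\}$, it suffices to show that $V_{j+1}\preceq X\cup(Y\setminus\{y\})$. If some $x\in X$ has level at most $j$, as always happens when $j=h-1$, then $V_{j+1}\prec\{x\}$ and we are done. Otherwise, split $X$ into $X_1$ and $X_2$, each of weight at least $2^{-j-1}$. Choose disjoint $Y_1,Y_2\subseteq Y\setminus\{y\}$ with $|Y_t|=2|X_t|-1$. By induction, $U_{j+1}\preceq X_t\cup Y_t$ for $t=1,2$. Now apply DECOMP to the decomposition (2) of $V_{j+1}$.

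To deduce the lemma, let $X$ be the initial segment of $Z$ of weight exactly $2^{-j}$. The rest of $Z$ weighs at least twice as much and has no heavier worlds, so it has at least $2|X|$ elements. Take $Y=Z\setminus(X\cup\{z\})$. ∎

**Proof of Theorem 3.1:** All weights in $H_j$ are at most $2^{-j}$. By (2) and Lemma 3.3, $\rho(H_j)<3\cdot2^{-j}$. Summing over later indices gives $\rho(V_{j+1})<3\cdot2^{-j}$.

Suppose that $A\prec B$, and let $j$ be the level of $B$. By Lemma 3.2,

$$\rho(B)>2^{-j-1}.\tag{3}$$

Since $A\prec V_j$, all weights in $A$ are at most $2^{-j}$. Suppose that $\rho(A\setminus V_{j+1})\ge6\cdot2^{-j}$. Then $A\setminus V_{j+1}$ splits into two sets of weight at least $3\cdot2^{-j}$, and each is at least as plausible as $U_j$ by Lemma 3.3. By (2) and DECOMP we get $V_j\preceq A$, a contradiction. Hence

$$\rho(A)<(6+3)\,2^{-j}<18\rho(B).$$

Normalizing $\rho$ gives $\Pr$. Sorting the worlds and finding their levels by binary search take $O(n\log n)$ comparisons, and finding the sets $H_j$ takes at most $n$. ∎

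**Corollary 3.4:** *Let Pl be a totally ordered decomposable plausibility measure on an arbitrary, possibly infinite, algebra $\mathcal F$ of sets. There is a finitely additive probability on $\mathcal F$ such that $A\prec B$ implies $\Pr(A)\le18\Pr(B)$.*

**Proof:** Each requirement on $\Pr$ defines a closed subset of the compact space $[0,1]^{\mathcal F}$. Finitely many requirements involve only a finite subalgebra, so they can be met by applying Theorem 3.1 to its atoms. ∎

### 3.2 CONCATENATION

The proof of Theorem 3.1 rearranges worlds freely. We cannot do this for $\otimes$, since the links of a chain of events come in a fixed order. We therefore need a result about words.

**Definition 3.5:** A *concatenation structure* is a finite nonempty set $L$ of words with a total preorder $\sqsubseteq$. We require that $L$ contain all factors (contiguous subwords) of its members, that the empty word $\varepsilon$ be least, and that the following hold:

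**CAT.** If $uv,u'v'\in L$, $u\sqsubseteq u'$, and $v\sqsubseteq v'$, then $uv\sqsubseteq u'v'$. ∎

By induction, CAT extends to any number of factors. In particular, $u\sqsubseteq v$ whenever $u$ is a factor of $v$. We write $\sqsubset$ for the strict part of $\sqsubseteq$.

**Theorem 3.6:** *Let $c=16512$. The letters of any concatenation structure can be given nonnegative weights $\lambda$, extended additively to words, so that $\lambda(u)<c\,\lambda(v)$ in each of the following cases:*

- *$u\sqsubset v$;*
- *$u$ is a letter, $u\sqsubseteq v$, and $\varepsilon\sqsubset v$.*

We may assume that not all words are equivalent. Let $Z_{-1}=L$, and let $Z_0$ be the set of nonmaximal words. For $j\ge0$, define

$$Z_{j+1}=\{x\in L:\ \text{every } uv\in L \text{ with } u,v\sqsubseteq x \text{ lies in } Z_j\}.$$

These sets are downward closed, contain $\varepsilon$, and decrease with $j$. For $j\ge0$ and $uv\in L$, they have two properties:

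- *Merging:* if $u,v\in Z_{j+1}$, then $uv\in Z_j$. (Take $x$ to be the larger of $u$ and $v$.)
- *Splitting:* if $uv\in Z_j$, then $u$ or $v$ is in $Z_{j+1}$. (By CAT, the smaller one is.)

The *level* $\ell(a)$ of a letter $a$ is the largest $j$ with $a\in Z_j$, or $\infty$ if $a\in Z_\infty=\bigcap_jZ_j$. Put $\omega(a)=2^{-\ell(a)}$. Let $\omega_k(u)$ be the sum of $\omega(a)$ over the occurrences in $u$ of letters of level less than $k$.

**Lemma 3.7:** *Let $j\ge 0$. If $u=u_1\cdots u_m\in L$, $u_t\in Z_{l_t}$ for integers $l_t$, and $\sum_t2^{-l_t}\le2^{-j-1}$, then $u\in Z_j$.*

**Proof:** Place consecutive half-open intervals of lengths $2\cdot2^{-l_t}$ in $[0,2^{-j})$. The $t$th contains a dyadic interval $I_t$ of length $2^{-l_t}$. We claim that for every dyadic interval $I$ of length $2^{-k}\le2^{-j}$, the concatenation of those $u_t$ with $I_t\subseteq I$ lies in $Z_k$.

This is clear if there are no such $t$, or if $I$ is one of the $I_t$. Otherwise, it follows by merging from the claim for the two halves of $I$. Thus the claim holds by downward induction on $k$. Now take $I=[0,2^{-j})$. ∎

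**Lemma 3.8:** *If $u\in Z_j$ and $k\ge j\ge0$, then $u=u_1a_1u_2\cdots a_{m-1}u_m$, where $m\le2^{k-j}$, each $u_t$ is in $Z_k$, and each $a_t$ is a letter. Consequently, the letters of any one level contribute at most $2\cdot2^{-j}$ to the $\omega$-weight of $u$.*

**Proof:** If $u\notin Z_{j+1}$, write $u=u_1a_1u_2$, where $u_1$ is its longest prefix in $Z_{j+1}$. By splitting, $u_2\in Z_{j+1}$. Iterating gives the factorization. Letters of level $k-1$ can occur only among the $a_t$, so they contribute at most $2^{k-j}2^{1-k}$. ∎

The contributions of many levels could still add up to an unbounded multiple of $2^{-j}$. The next lemma is the heart of the proof. It says that if a single word gets very little weight from a range of levels, then no smaller word gets too much from that range.

**Lemma 3.9:** *Let $i\ge0$, and suppose that some $r\in L\setminus Z_i$ has $\omega_k(r)\le2^{-i}/24$. Then $\omega_k(u)\le40\cdot2^{-j}$ for all $j\ge i$ and $u\in Z_j$.*

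**Proof:** Let $Q$ be the maximum of $2^j\omega_k(u)$ over $j\ge i$ and $u\in Z_j$. The expression vanishes for $j\ge k$, so we may assume that $Q$ is attained at some $j<k$ and $u\in Z_j$. Fix these.

We first find a suitable factor of $r$. By repeatedly removing the shortest prefix outside $Z_j$, write

$$r=(p_1a_1)\cdots(p_ma_m)\,p_{m+1},$$

where $p_t\in Z_j$, $a_t$ is a letter, $p_ta_t\notin Z_j$, and $m\ge1$. Since $r\notin Z_i$, Lemma 3.7 gives $(2m+1)2^{-j}+\omega_j(r)>2^{-i-1}$. Since $\omega_j(r)\le\omega_k(r)\le2^{-i}/4$, it follows that $m>2^{j-i}/12$. Hence some $r'=p_ta_t$ has $\omega_k(r')\le2^{-j-1}$.

Apply Lemma 3.8 to this $p_t$. It cuts $r'$ into at most $2^{k-j+1}$ factors, which we call *tokens*. Each token $\tau$ is of one of two kinds, and we assign it a size $\sigma(\tau)$ and a price $\pi(\tau)$.

- If $\tau\in Z_k$, then $\sigma(\tau)=2^{-k}$ and $\pi(\tau)=0$.
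- If $\tau$ is a letter of level $l<k$, then $\sigma(\tau)=2^{-l}$ and $\pi(\tau)=Q2^{-l}$. Here $l>j$, because $\omega_k(r')\le2^{-j-1}$.

Thus $\sum\sigma\le\frac52 2^{-j}$ and $\sum\pi\le\frac Q2 2^{-j}$. Moreover, for every $y\in L$,

$$\omega_k(y)>\pi(\tau)\quad\text{implies}\quad\tau\sqsubseteq y.\tag{4}$$

For the first kind, this holds because $y\notin Z_k$. For the second, it holds because $y\notin Z_l$, by the definition of $Q$.

We claim that $\omega_k(u)\le\sum\pi+8\sum\sigma$. Suppose not. We match the tokens, from left to right, with consecutive factors of $u$. Let $\tau$ be the first unmatched token. Let $y$ be the shortest prefix of the unused part of $u$ with $\omega_k(y)>\pi(\tau)$, and let $b$ be its last letter. Then $\ell(b)<k$ and $\omega_k(y)\le\pi(\tau)+\omega(b)$.

- If $\sigma(\tau)>\omega(b)/4$, match $y$ with the run consisting of $\tau$ alone. By (4), $\tau\sqsubseteq y$.
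- Otherwise, match $y$ with the longest run of tokens that starts at $\tau$ and has total size at most $\omega(b)/4$. By Lemma 3.7, this run lies in $Z_{\ell(b)+1}$. So it is below $b$, and hence below $y$.

In either case, if tokens remain, then $\omega(b)$ is at most four times the total size of the run and the next token. Each token is counted at most twice in these bounds. So when any token $\tau$ comes up, the used part of $u$ has $\omega_k$-weight at most $\sum\pi-\pi(\tau)+8\sum\sigma$. The required prefix $y$ therefore exists.

Thus all tokens get matched, and CAT gives $r'\sqsubseteq u$. This is impossible, since $u\in Z_j$ and $r'\notin Z_j$. The claim follows. It gives $Q\le Q/2+20$, so $Q\le40$. ∎

We now group the levels into ranges of the kind that Lemma 3.9 controls, and discount successive ranges geometrically.

**Proof of Theorem 3.6:** For $j\ge0$, let $G(j)$ be the least $k>j$ such that

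$$\omega_k(r)>2^{-i}/24\qquad\text{for all } 0\le i\le j\text{ and all } r\in L\setminus Z_i.\tag{5}$$

Every sufficiently large $k$ qualifies, by Lemma 3.7 applied to the letters of $r$ (with very large $l_t$ for letters of level $\infty$). The function $G$ is nondecreasing. Furthermore,

$$\omega_{G(j)}(u)\le42\cdot2^{-j}\qquad\text{for all } u\in Z_j.\tag{6}$$

Indeed, let $k=G(j)-1$. Either $k=j$, so that $\omega_k(u)=0$, or (5) fails for $k$, so that Lemma 3.9 applies. By Lemma 3.8, level $k$ itself adds at most $2\cdot2^{-j}$.

Let $j_0=0$ and $j_{t+1}=G(j_t)$. The *epoch* $e(j)$ of level $j$ is the $t$ with $j_t\le j<j_{t+1}$, and we put $e(-1)=0$. Let $M_j=2^{-j-e(j)}$. Give each letter of finite level $j$ the weight $\lambda_0=M_j$, and each letter in $Z_\infty$ the weight 0.

Let $j\ge0$, and suppose that $v\notin Z_j$. Since $G(j)\le j_{e(j)+2}$, the letters counted by $\omega_{G(j)}(v)$ have epoch at most $e(j)+1$. By (5),

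$$\lambda_0(v)>M_j/48.\tag{7}$$

Next, suppose that $u\in Z_j$, so that its letters have level at least $j$. Since $j_{e(j)+1}\le G(j)$, its letters of epoch $e(j)$ have total $\omega$-weight at most $42\cdot2^{-j}$, by (6). For an epoch $t>e(j)$, apply Lemma 3.8 with $k=j_t$. Each factor in $Z_k$ contributes at most $42\cdot2^{-k}$ to this epoch, by (6), and each separating letter contributes at most $2^{-k}$. The epoch thus has $\omega$-weight at most $43\cdot2^{-j}$. Summing the geometric series gives

$$\lambda_0(u)\le86M_j.\tag{8}$$

Now let $u$ and $v$ be as in the theorem, with $v\notin Z_\infty$. Let $j\ge0$ be least with $v\notin Z_j$. If $j\ge1$, then $u\in Z_{j-1}$, so $\lambda_0(u)\le86M_{j-1}\le344M_j$. If $j=0$, then $u$ is in $Z_0$ or is a letter, so $\lambda_0(u)\le86M_0$. In both cases, (7) gives $\lambda_0(u)<c\,\lambda_0(v)$.

It remains to treat $v\in Z_\infty$. Then $u\in Z_\infty$ as well, and $\lambda_0$ vanishes on both. The set $Z_\infty$ is a concatenation structure smaller than $L$. By induction on $|L|$, it has weights $\lambda_1$ satisfying the theorem, which we extend by 0 to the other letters. For small $\eta>0$, the weights $\lambda_0+\eta\lambda_1$ satisfy all the required strict inequalities. ∎

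### 3.3 CONDITIONAL PLAUSIBILITY

Theorem 3.1 gives a scale on which $\oplus$ is roughly addition. Theorem 3.6 gives a logarithmic scale on which $\otimes$ is roughly addition. We now show that one probability can serve for both.

**Theorem 3.10:** *There is an absolute constant $\theta>0$ with the following property. For every Cox measure on a finite set, there is a probability $\Pr$, positive on every world, such that*

*(a) $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E)$ implies $\Pr(A|E)\le421\Pr(A'|E)$;*

*(b) $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$ implies $\Pr(A|E)\le2\Pr(A'|E')^\theta$.*

We begin with some elementary facts. Arguments like the one for (iii) go back to Koopman [1940].

**Lemma 3.11:** *Let Pl be a Cox measure.*

*(i) If $A\subseteq E$, $A'\subseteq E'$, $A\preceq A'$, and $\emptyset\ne E'\preceq E$, then $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$. Moreover, $\mathrm{Pl}(\cdot|E)$ orders the subsets of $E$ as $\preceq$ does.*

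*(ii) If $A\subsetneq B$, then $A\prec B$.*

*(iii) DECOMP holds.*

**Proof:** Part (i) follows from C3 and C2, with $W$ as the largest set in both chains. For (ii), suppose that $B\preceq A$. Then $\mathrm{Pl}(B|B)\le\mathrm{Pl}(A|B)$, so $\mathrm{Pl}(B\setminus A|B)=\bot$ by DUAL. This contradicts regularity.

For (iii), take sets as in DECOMP. We may assume that $A'\ne W$. By DUAL, $\overline{A'}\preceq\overline A$, so (i) gives $\mathrm{Pl}(B|\overline A)\le\mathrm{Pl}(B'|\overline{A'})$. By DUAL and C2, $\overline{A'}\setminus B'\preceq\overline A\setminus B$. One more application of DUAL completes the proof. ∎

**Proof of Theorem 3.10:** We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$, and $f\approx g$ if this holds in both directions. A *pair* $(A|E)$ consists of sets $\emptyset\ne A\subseteq E$. It is *likely* if $E\setminus A\preceq A$, and *unlikely* otherwise.

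*Step 1: a scale for $\otimes$.* Take as letters the pairs with $A\ne E$. The nonempty words are the sequences $(A_0|A_1)(A_1|A_2)\cdots(A_{m-1}|A_m)$ of such letters. The *value* of this word is $\mathrm{Pl}(A_0|A_m)$, and the value of $\varepsilon$ is $\top$. Put $u\sqsubseteq v$ if the value of $u$ is at least that of $v$. By C2, this is a concatenation structure. Let $\lambda$ be given by Theorem 3.6, and put $\lambda(E|E)=0$.

If $u=au'$ with $a$ a letter, then $u'\sqsubset u$ by Lemma 3.11. Applying Theorem 3.6 to $a$ and $u'$ separately, we see that $u\sqsubseteq v$ implies $\lambda(u)<2c\,\lambda(v)$ for nonempty $u$. In particular, letters have positive weight, and

$$\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')\quad\text{implies}\quad\lambda(A'|E')\lesssim\lambda(A|E),\tag{9}$$

$$\lambda(A_0|A_m)\approx\sum_{t=1}^m\lambda(A_{t-1}|A_t)\qquad\text{whenever }\emptyset\ne A_0\subseteq\dots\subseteq A_m.\tag{10}$$

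The constant in (10) does not depend on $m$.

An unlikely pair $(A|E)$ is never more plausible than a likely pair $(A'|E')$. If it were, DUAL would give

$$\mathrm{Pl}(\overline A|E)\le\mathrm{Pl}(\overline{A'}|E')\le\mathrm{Pl}(A'|E')<\mathrm{Pl}(A|E),$$

and $(A|E)$ would be likely. Rescale $\lambda$ so that its minimum over unlikely pairs is 1. (If there are none, rescale so that $\lambda\le1$.) By (9), we then have $\lambda\lesssim1$ on likely pairs and $\lambda\ge1$ on unlikely pairs.

*Step 2: the probability.* Let $\rho$ be the weights of Section 3.1. They satisfy

$$A\preceq B\quad\text{implies}\quad\rho(A)\le20\rho(B).\tag{11}$$

Indeed, for $w\in A$ we have $A\setminus\{w\}\prec B$ by Lemma 3.11(ii), while $\rho(w)<2\rho(B)$ by (3).

Number the worlds $1,\dots,n$ in the order of Section 3.1, and let $T_t=\{t,\dots,n\}$. Call $t<n$ a *gap* if $T_{t+1}\prec\{t\}$. Cutting the list after each gap divides it into *blocks*. On each block, let $\Pr$ be proportional to $\rho$. Working from the last block to the first, choose the constants of proportionality so that

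$$\Pr(\{t\})=2^{\lambda(T_{t+1}|T_t)}\Pr(T_{t+1})\qquad\text{at every gap } t.$$

Suppose that $A\preceq B\ne\emptyset$. Let $b$ be the first world of $B$, let $J$ be its block, and let $T$ be the union of the later blocks. Each world of an earlier block is strictly more plausible than $B$, so $A\subseteq J\cup T$. Since $T\preceq\{b\}$, (11) gives $\rho(B)\le21\rho(B\cap J)$. Applying (11) again gives $\Pr(A\cap J)\le420\Pr(B)$. Also, $\Pr(T)$ is at most the probability of the last world of $J$, which is at most $\Pr(\{b\})$. Hence $\Pr(A)\le421\Pr(B)$. By Lemma 3.11(i), this proves (a).

Let $s(A|E)=-\log_2\Pr(A|E)$. This function is exactly additive along chains. By (a), it is at most $\log_2 422$ on likely pairs and at least $\log_2(422/421)$ on unlikely pairs. At a gap $t$, it exceeds $\lambda$ on $(T_{t+1}|T_t)$ by an amount between 0 and 1. We shall show that for all pairs,

$$1+s(A|E)\approx1+\lambda(A|E).\tag{12}$$

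*Step 3: pairs $(T_b|T_a)$.* Define $a=a_0<\dots<a_m=b$ as follows. If $a_t$ is a gap, let $a_{t+1}=a_t+1$. Otherwise, let $a_{t+1}\le b$ be as large as possible with $(T_{a_{t+1}}|T_{a_t})$ likely. Let $\Gamma$ be the sum of $\lambda$ over the steps of the first kind.

Summing over the steps, we see that both $s(T_b|T_a)$ and $\lambda(T_b|T_a)$ are $\lesssim m+\Gamma$ and $\gtrsim\Gamma$. Here we use (10) for $\lambda$. Every double step $(T_{a_{t+2}}|T_{a_t})$ is unlikely, so both are also $\gtrsim\lfloor m/2\rfloor$. Thus both sides of (12) are $\approx1+m+\Gamma$.

*Step 4: arbitrary pairs.* For $A\ne\emptyset$, let $A^+$ be the smallest set $T_a$ with $A\preceq T_a$. Then $T_{a+1}\prec A$, where $T_{n+1}=\emptyset$. So $A$ contains a world numbered at most $a$, and $\{a\}\preceq A$. Let $A^-$ be the more plausible of $\{a\}$ and $T_{a+1}$. Then $A^-\preceq A\preceq A^+$, and $(A^-|A^+)$ is likely. By (a), $\Pr(A)\approx\Pr(A^+)$.

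Now let $(A|E)$ be a pair. Then $A^+\subseteq E^+$ and $1+s(A|E)\approx1+s(A^+|E^+)$. By Step 3, it suffices to prove the same relation for $\lambda$.

Lemma 3.11(i) gives $\mathrm{Pl}(A^-|E^+)\le\mathrm{Pl}(A|E)$. By (9) and (10),

$$\lambda(A|E)\lesssim\lambda(A^-|E^+)\lesssim1+\lambda(A^+|E^+).$$

For the converse, let $E^+=T_a$. If $A^+=E^+$, there is nothing to prove, so assume that $A^+\subseteq T_{a+1}$.

If $a$ is not a gap, then $(T_{a+1}|T_a)$ is likely and $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A^+|T_{a+1})$. Therefore

$$\lambda(A^+|T_a)\lesssim1+\lambda(A^+|T_{a+1})\lesssim1+\lambda(A|E).$$

If $a$ is a gap, then $A\prec\{a\}$, so $A\subseteq T_{a+1}$. The set $E$ contains $A$ and a world numbered at most $a$. Hence $Y=A\cup\{a\}$ satisfies $Y\preceq E$. Also, $(Y|T_a)$ is likely. Therefore

$$\lambda(A^+|T_a)\lesssim\lambda(A|T_a)\lesssim1+\lambda(A|Y)\lesssim1+\lambda(A|E).$$

This proves (12).

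Finally, suppose that $\mathrm{Pl}(A|E)\le\mathrm{Pl}(A'|E')$. We may assume that $\emptyset\ne A\subseteq E$ and $A'\subseteq E'$, and then $A'\ne\emptyset$ by regularity. By (9) and (12), $\theta\,s(A'|E')\le1+s(A|E)$ for an absolute constant $\theta>0$. This is (b). ∎

### 3.4 COMPARISON TO OTHER REPRESENTATION THEOREMS

Earlier positive results mostly obtain an exact representation by adding assumptions. One kind is an infinite family of cancellation axioms [Kraft et al. 1959; Scott 1964]. These forbid lists of comparisons $A_i\prec B_i$ in which every world lies in as many $A_i$ as $B_i$. Theorem 3.1 shows that a relaxed form of the whole family follows from totality and DECOMP: it cannot happen that every world lies in at least 18 times as many $A_i$ as $B_i$.

The other kind is richness. Savage [1954] assumes fine partitions, Paris [1994] assumes a density condition, and Arnborg and Sjödin [2000] require that a finite model can be refined. Suppes [1974] obtains approximate probabilities on finite spaces, but assumes a standard scale of equally likely events. The theorem of Hölder [1901] and its versions for partial operations [Krantz et al. 1971] similarly need closure or solvability conditions. Theorem 3.6 replaces those conditions by a constant factor. For possibility orderings, exact representation of strict comparisons by rapidly decreasing probabilities is well known [Benferhat et al. 1999].

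We know of no earlier bound on the factor that is independent of the size of the space, even for comparative probability. Two of our devices come from coding theory. The sets $V_j$ are obtained by the splitting rule of Fano [1949], and Lemma 3.2 is the usual argument for Kraft's inequality. Lemma 3.7 is the alphabetic coding argument of Gilbert and Moore [1959].

## 4 LIMITATIONS

### 4.1 EXACT REPRESENTATION

By the counterexample of Kraft et al. [1959], the factor 18 cannot be replaced by 1. Friedman and Halpern asked whether $\oplus$, defined by $\mathrm{Pl}(A)\oplus\mathrm{Pl}(B)=\mathrm{Pl}(A\cup B)$ for disjoint $A$ and $B$, is at least associative for comparative probabilities. A variant of the same configuration shows that it is not.

**Example 4.1:** Let $W=\{1,2,5,6,10\}$, and order its subsets by their sums. No three sets have the same sum. After common elements are cancelled, the only ties are

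$$\{6\}\sim\{1,5\},\qquad\{1,6\}\sim\{2,5\},\qquad\{2,10\}\sim\{1,5,6\},\qquad\{1,10\}\sim\{5,6\}.$$

Break the last tie by declaring $\{1,10\}\prec\{5,6\}$ and $\{1,2,10\}\prec\{2,5,6\}$. The comparison of $A$ with $B$ still depends only on $A\setminus B$ and $B\setminus A$, so this is a comparative probability. Let $x=\mathrm{Pl}(\{1,6\})$, $y=\mathrm{Pl}(\{5\})$, and $z=\mathrm{Pl}(\{1\})$. The three remaining ties give

$$(x\oplus y)\oplus z=\mathrm{Pl}(\{1,2,10\})<\mathrm{Pl}(\{2,5,6\})=x\oplus(y\oplus z).\qquad∎$$

### 4.2 THE EXPONENT

One might hope for a constant factor in Theorem 3.10(b). The next result rules this out. It borrows from Halpern [1999] the use of three-world clusters on widely separated scales, but here the departure from probability is unbounded.

**Theorem 4.2:** *For every $K\ge1$, there is a Cox measure on a finite set for which no probability $\Pr$, positive on every world, satisfies*

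$$\mathrm{Pl}(A|E)<\mathrm{Pl}(A'|E')\ \Longrightarrow\ \Pr(A|E)\le K\Pr(A'|E')^{0.96}.$$

**Proof:** For $i=1,\dots,5$, take a cluster $W_i=\{x_i,y_i,z_i\}$ with weights $100,5,1$. Take a sixth cluster $W_6$ of $N\ge2$ worlds of weight 1. Multiply the weights in $W_i$ by $\delta^{2^i}$, for a small $\delta>0$, and let $P$ be the resulting probability. Let $i(E)$ be the index of the first cluster that meets $E$.

We assign a *rank* $r(A|E)$ according to $i(E)$ and $p=\lim_{\delta\to0}P(A|E)$. The rank is $-16$ if $p=0$ and $16$ if $p=1$. If $0<p<1$ and $i(E)=6$, it is 0. If $0<p<1/2$ and $i(E)\le5$, it is given by the following table.

| $p$ | $i(E)=1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|
| $1/6$ | $-1$ | $-3$ | $-4$ | $-5$ | $-6$ |
| $5/106,\ 5/105,\ 6/106$ | $-2$ | $-9$ | $-11$ | $-13$ | $-7$ |
| $1/106,\ 1/101$ | $-8$ | $-10$ | $-12$ | $-14$ | $-15$ |

In the remaining cases, put $r(A|E)=-r(\overline A|E)$. Define $\mathrm{Pl}(A|E)=(r(A|E),P(A|E))$, ordered lexicographically.

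For $\emptyset\ne A\subseteq E$, let $o(A|E)=2^{i(A)}-2^{i(E)}$, so that $P(A|E)$ has order $\delta^{o(A|E)}$. Fix $\delta$ small enough that the following two statements hold:

- among pairs with the same $i(E)$, Pl and $P$ give the same ordering;
- a pair with larger $o$ is strictly less plausible.

Then Pl is a regular, totally ordered conditional measure that satisfies DUAL.

Assume the premises of C2. We show that its conclusion holds, and is strict if the first premise is. By totality, this gives C3 as well. The case where $A$ or $A'$ is empty is immediate, so assume that neither is.

The premises give $o(A|B)\ge o(A'|B')$ and $o(B|E)\ge o(B'|E')$. If either inequality is strict, we are done, since $o$ is additive. So suppose that both are equalities. If $i(E)=i(E')$, then $i(B)=i(B')$, all three comparisons agree with $P$, and again we are done.

Suppose, then, that $i(E)\ne i(E')$. A positive difference of two powers of 2 determines them both, so $o(A|E)=o(A'|E')=0$. For a chain with $o(A|E)=0$, we have

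$$r(A|E)=\min\{r(A|B),r(B|E)\},\tag{13}$$

with one exception. The exceptional chains meet their first cluster in $\{z_i\}\subset\{y_i,z_i\}\subset W_i$. For them, $r(A|B)$, $r(B|E)$, and $r(A|E)$ are the three entries of column $i$, in that order. They are also the only chains in which $r(A|B)$ and $r(B|E)$ are both negative. These facts are immediate in $W_6$, and whenever two of the sets meet the first cluster in the same subset. Otherwise, there are six chains in a three-element set to inspect.

If the primed chain is not exceptional, the premises and (13) give $r(A|E)\le r(A'|E')$. Since the clusters differ, equality is possible only if all six ranks are 16, and then all three comparisons agree with $P$. If the primed chain is exceptional, then so is the other. The conclusion is then strict, because the first and last rows of the table order the columns in the same way. Thus Pl is a Cox measure.

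Now suppose that $\Pr$ satisfies the displayed implication. Let $\theta=0.96$ and $s=-\log_2\Pr$, and put

$$\beta_i=s(\{z_i\}|\{y_i,z_i\}),\qquad\alpha_i=s(\{y_i,z_i\}|W_i),\qquad\gamma_i=s(\{z_i\}|W_i)=\alpha_i+\beta_i.$$

These correspond to the three rows of the table. By assumption, the value of $s$ on a pair is at least $\theta$ times its value on any pair of higher rank, less $\log_2K$. Hence, up to additive terms that depend only on $K$,

$$\beta_i\ge\theta\gamma_1/2\ \text{ and }\ \alpha_i\ge\theta\gamma_{i-1}\quad(i=2,3,4),\qquad\gamma_5\ge\theta\gamma_4,\qquad\gamma_1\ge\theta\gamma_5/2.$$

In the first and last of these, we compare with the larger of $\alpha_1,\beta_1$ and the larger of $\alpha_5,\beta_5$, respectively. Up to such terms, it follows that $\gamma_4\ge\frac52\theta^3\gamma_1$, and then that $\gamma_1\ge\frac54\theta^5\gamma_1$. Since $\frac54\theta^5>1$, the value $\gamma_1$ is bounded in terms of $K$.

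However, some $w\in W_6$ has $\Pr(\{w\}|W_6)\le1/N$, and this pair has rank 0. So $\gamma_1\ge\theta\log_2N-\log_2K$, which is a contradiction for large $N$. ∎

### 4.3 PARTIAL ORDERS

Totality cannot be dropped from Theorem 3.1.

**Example 4.3:** Let $W$ be an $m\times m$ grid, and call the union of a row and a column a *cross*. Put $A\preceq B$ if $A\subseteq B$ or $B\setminus A$ contains a cross.

Any two crosses intersect. So in any instance of transitivity, antisymmetry, or DECOMP, at least one premise must be an inclusion, and the conclusion follows directly. Thus $\preceq$ defines a decomposable plausibility measure, in which every cross is strictly more plausible than its complement.

But every probability gives some cross a weight of at most $2/m$. The factor required in Theorem 3.1 would therefore be at least $m/2-1$. ∎

## 5 DISCUSSION

Friedman and Halpern showed that their axioms yield only limited associativity. We have seen that, for totally ordered measures, a good deal of arithmetic survives. Decomposition is addition up to a constant factor. For Cox measures, conditioning is multiplication up to a constant exponent, and a constant factor is out of reach.

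The best constants remain open. We have not optimized them, and the exponent that our proof gives is very small. Theorem 3.10(b) should therefore be read as a statement about orders of magnitude. We also do not know what happens between total orders and Example 4.3. In particular, does Theorem 3.1 hold, with a factor that depends only on $k$, when $D$ has no antichain of more than $k$ elements?
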